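# Characterizing the existence of Morse Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible neural networks produce Lyapunov candidates $\|\varphi\|^2$ with $\varphi$ a diffeomorphism. For a globally asymptotically stable equilibrium of a $C^1$ vector field on $\mathbb R^n$, we give a necessary and sufficient condition for such a Lyapunov function to exist with $\varphi$ of class $C^m$, for every $m\in\{1,2,\dots,\infty\}$. For $m=1$ the condition is an asymptotic form of cyclo-passivity. Its only unknown is a polynomial when $m$ is finite, and a formal power series when $m=\infty$, which is the case of smooth Morse Lyapunov functions. For $n\ge3$ this series can encode any countable linear program, by means of a smooth vector field that is flat at the origin. Among smooth vector fields, we prove that existence is a Borel property exactly when $m<\infty$ or $n\le2$. We also determine which linearizations of smooth stable fields guarantee a smooth Morse Lyapunov function.

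## 1. Introduction

Converse theorems going back to Massera and Kurzweil supply a smooth Lyapunov function for every globally asymptotically stable (GAS) equilibrium (Bacciotti and Rosier, 2005, Thm. 2.4). Learning methods search in smaller classes. One such class consists of the squared norms of invertible networks (Cheng et al., 2024; Zhong et al., 2026; Jongeneel, 2026b). With smooth diffeomorphisms, this template gives exactly the *Morse* Lyapunov functions, those with a positive definite Hessian at the equilibrium (Boumal et al., 2026).

Which stable systems can be certified in this way? Jongeneel (2026a) showed that hyperbolicity is sufficient and that semisimplicity of the imaginary eigenvalues is necessary, and posed the characterization as an open problem. The approximation results of Jongeneel (2026b) accordingly assume either hyperbolicity or the existence of a Morse Lyapunov function. Gasanov (2026) gives finite-order sufficient conditions at double Hopf points, and converse theorems for definable certificates. In this note we solve the characterization problem without any nondegeneracy assumption.

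### 1.1 Setting

Let $\mathcal S_0^1(\mathbb R^n)$ and $\mathcal S_0^\infty(\mathbb R^n)$ denote the $C^1$ and the smooth vector fields for which $0$ is GAS. Write $L_fV=\langle\nabla V,f\rangle$, and let $B_\delta$ be the open ball of radius $\delta$ about $0$. A smooth function is *flat* if its Taylor series at $0$ vanishes. We freely use Borel's lemma: every formal series is the Taylor series of a smooth function.

For $m\in\mathbb N_{\ge1}\cup\{\infty\}$, an ***$m$-certificate*** for $f$ is a function $V=\|\varphi\|^2$ with $\varphi\in\mathrm{Diff}^m(\mathbb R^n)$, $\varphi(0)=0$ and $L_fV<0$ on $\mathbb R^n\setminus\{0\}$. The $\infty$-certificates are the smooth Morse Lyapunov functions.

A ***Morse series*** is a formal power series $Q$ that starts with a positive definite quadratic form. Its truncation at degree $k+1$ is denoted $Q_k$. We write $v=o_k$ if $v$ is $C^k$ on a punctured neighbourhood of $0$ and
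$$\|\mathrm D^iv(x)\|=o(\|x\|^{k+1-i}),\qquad 0\le i\le k.$$
An $m$-certificate $V$ has ***jet*** $Q$ if $V-Q_k=o_k$ for all finite $k$ with $1\le k\le m$. For finite $m$, only the polynomial $Q_m$ matters.

**Contribution:** (i) We characterize the jets of $m$-certificates, and hence their existence, for all $f\in\mathcal S_0^1(\mathbb R^n)$ (Theorems 4 and 6). (ii) We identify the linearizations that guarantee an $\infty$-certificate for smooth fields (Corollary 8). (iii) We show that, for $n\ge3$, these jets realize every countable linear program (Theorem 9). (iv) We determine for which $(n,m)$ existence is a Borel property of $f\in\mathcal S_0^\infty(\mathbb R^n)$ (Theorem 10).

### 1.2 The smoothness of the diffeomorphism matters

The classes above differ already for planar polynomial systems. Our example damps a centre whose first integral is not smooth, as in the obstructions to analytic Lyapunov functions of Bacciotti and Rosier (2005, Prop. 5.2). See also Liu and Fitzsimmons (2026) and Gasanov (2026).

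**Proposition 1 (A strict hierarchy).** *For every finite $m\ge1$, some polynomial $f\in\mathcal S_0^\infty(\mathbb R^2)$ has an $m$-certificate but no $(m+1)$-certificate.*

**Proof.** Let $d=m+2$, $a=x_1^2+2x_2^2$, $b=x_1^{d-1}x_2$ and
$$f(x)=a(x)(-x_2,x_1)+b(x)x-\|x\|^{2d}x.$$
In polar coordinates, $\dot\theta=r^2a(\theta)$ and $\dot r=r^{d+1}b(\theta)-r^{2d+1}$, so trajectories are bounded. The odd function $b(\theta)/a(\theta)$ has a periodic primitive $I$, and $H=r^{2-d}+(d-2)I(\theta)$ satisfies $\dot H=(d-2)r^{d+2}$. Hence $0$ is GAS. Near $0$, the function $H^{-2/(d-2)}=r^2+o_m$ has negative derivative along $f$. Lemma 2 below turns it into an $m$-certificate.

Suppose an $(m+1)$-certificate exists, with jet $\sum_{l=2}^dr^lq_l(\theta)$. Comparing successive powers of $r$ in $L_fV\le0$ gives $aq_l'\le0$, hence $q_l'=0$, for $l<d$. The next order gives $q_d'+2q_2b/a\le0$. This function has mean zero, so it vanishes. Thus the irreducible polynomial $a$ divides $\|x\|^2b$, which is false. ∎

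## 2. A converse theorem

Throughout this section $f\in\mathcal S_0^1(\mathbb R^n)$. We fix a smooth coercive Lyapunov function $U$ that is flat. For instance, take $U=U_0e^{-1/U_0}$ with $U_0$ given by the classical converse theorem.

We first show that the problem is local. The last step of the proof is the flow argument of Boumal et al. (2026).

**Lemma 2 (From germs to certificates).**

*(i) Every $m$-certificate has a jet.*

*(ii) Let $Q$ be a Morse series. Let $V$ be smooth on a punctured neighbourhood of $0$, with $L_fV<0$ and $V-Q_k=o_k$ for all finite $k\le m$. Then $V$ agrees near $0$ with an $m$-certificate.*

**Proof.** (i) For $m=\infty$, take the Taylor series. Otherwise write $\varphi=T+R$, with $T$ the Taylor polynomial of degree $m$. Then $\mathrm D^iR=o(\|x\|^{m-i})$ for $i\le m$, so $V-\|T\|^2=2\langle T,R\rangle+\|R\|^2=o_m$.

(ii) Identify $Q$ with a smooth function having that Taylor series. The Morse lemma gives $Q=\|\Psi\|^2$ for a smooth local diffeomorphism $\Psi$. Put $\varphi_0=\Psi\sqrt{V/Q}$. Then $\mathrm D^i(\varphi_0-\Psi)=o(\|x\|^{k-i})$ for $i\le k$ and all finite $k\le m$. Hence $\varphi_0$ is a local $C^m$ diffeomorphism, smooth away from $0$, with $\|\varphi_0\|^2=V$.

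Take a small compact neighbourhood $N=\{V\le c\}$ of $0$, and $c'>0$ with $\{U\le c'\}\subset\operatorname{int}N$. Choose smooth functions $a,b$ such that:

- $a(s)=s$ near $0$, $a'>0$ on $[0,c)$, and $a$ is constant on $[c,\infty)$;
- $b=0$ on $[0,c']$, $b'>0$ on $(c',\infty)$, and $b$ is unbounded.

Extend $a(V)$ by a constant outside $N$. Then $W=a(V)+b(U)$ is coercive, positive definite and equal to $V$ near $0$. Away from $0$ it satisfies $L_fW<0$, so it has no critical points there.

Patch $(\mathrm D\varphi_0)^{-1}\varphi_0$, near $0$, with $2W\nabla W/\|\nabla W\|^2$. This gives a smooth field $X$ on $\mathbb R^n\setminus\{0\}$ with $L_XW=2W$, so its flow $X^t$ is complete. The map $\varphi(x)=e^t\varphi_0(X^{-t}x)$ is independent of $t$ for large $t$, and its inverse is $y\mapsto X^t\varphi_0^{-1}(e^{-t}y)$. It agrees with $\varphi_0$ near $0$ and satisfies $\|\varphi\|^2=W$. ∎

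Our criterion concerns ensembles of initial states. An ***ensemble*** is a finite positive measure $\mu$ with compact support in $\mathbb R^n\setminus\{0\}$. For $g\in C_c^\infty(\mathbb R^n\setminus\{0\})$, define
$$[g]_k=\max_{0\le i\le k}\ \sup_{x\neq0}\frac{\|\mathrm D^ig(x)\|}{\|x\|^{k+1-i}},\qquad s_k(\mu)=\sup_{[g]_k\le1}\int L_fg\,\mathrm d\mu .$$
Thus $s_k(\mu)$ is the speed at which the flow moves $\mu$, in a weighted metric of Kantorovich–Zolotarev type. For a Morse series $Q$, consider the following condition.

> **(C$_k$)** For every $\varepsilon>0$ there is a $\delta>0$ such that $\int L_fQ_k\,\mathrm d\mu\le\varepsilon\,s_k(\mu)$ for all ensembles $\mu$ supported in $B_\delta$.

The mean of $Q_k$ may increase, but only at a rate that is negligible compared with the speed of the ensemble. We dualize this condition by a separation argument in the tradition of Sullivan (1976) and Vinter (1993).

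**Lemma 3 (Corrections on shells).** *Condition (C$_k$) is equivalent to:*

> **(C$_k'$)** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for every compact $K\subset B_\delta\setminus\{0\}$ and every $\eta>0$, some $w\in C_c^\infty(\mathbb R^n\setminus\{0\})$ satisfies $[w]_k\le\varepsilon$ and $L_f(Q_k+w)<\eta$ on $K$.*

*Moreover, (C$_k'$) is unaffected if $Q_k$ is replaced by $Q_k+v$ with $v=o_k$.*

**Proof.** Integrating (C$_k'$) against $\mu$ and letting $\eta\to0$ gives (C$_k$).

Conversely, take $\delta$ from (C$_k$) and suppose no $w$ exists for some $K$ and $\eta$. Then the convex set $\{L_f(Q_k+w)|_K:[w]_k\le\varepsilon\}$ misses the open convex set $\{g\in C(K):g<\eta\}$. A separating functional is positive, so we may take it to be a probability measure $\mu$ on $K$. It satisfies $\int L_f(Q_k+w)\,\mathrm d\mu\ge\eta$ for all these $w$. Hence $\int L_fQ_k\,\mathrm d\mu\ge\eta+\varepsilon s_k(\mu)$, a contradiction.

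For the last claim, let $\chi$ be a cutoff equal to $1$ on $B_1$ and supported in $B_2$. Multiply $v$ by $\chi(x/\delta)(1-\chi(x/\delta'))$, with $\delta'$ small, and mollify. The resulting test function is as $C^1$-close to $v$ on $K$ as we wish. Its seminorm tends to $0$ with $\delta$, uniformly in $K$, so it can be absorbed into $w$. ∎

**Theorem 4 (Existence of certificates).** *Let $f\in\mathcal S_0^1(\mathbb R^n)$, let $m\in\mathbb N_{\ge1}\cup\{\infty\}$, and let $Q$ be a Morse series. The following are equivalent.*

*(i) $Q$ is the jet of an $m$-certificate.*

*(ii) For each finite $k\le m$ there is a function $V_k=Q_k+o_k$ with $L_fV_k\le0$ on some punctured neighbourhood of $0$.*

*(iii) Condition (C$_k$) holds for each finite $k\le m$.*

*In particular, $f$ has a smooth Morse Lyapunov function if and only if a single Morse series satisfies (C$_k$) for all $k$.*

The main task is to join the corrections on different shells. A spatial partition of unity creates errors that the decay of $f$, which may be infinitely degenerate, cannot absorb. We instead localize each correction along the level sets of the corrected function itself.

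**Proof.** Clearly (i) implies (ii). By Lemma 3, with $v=V_k-Q_k$ and $w=0$, (ii) implies (iii).

Assume (iii), and identify $Q$ with a smooth function having that Taylor series. By Lemma 3, (C$_k'$) holds with $Q$ in place of $Q_k$. Work in a ball $B\subset B_1$ on which $Q\asymp\|x\|^2$. For large $j$, define the compact shells and tolerances
$$K_j=\{x\in B:4^{-j-2}\le Q(x)\le4^{-j+2}\},\qquad \eta_j=\tfrac16\min_{K_j}(-L_fU).$$
Put $k_j=m$ if $m$ is finite. Otherwise let $k_j\to\infty$ sufficiently slowly. Let also $\varepsilon_j\to0$ sufficiently slowly. Then, for all $j\ge j_0$, there are smooth $w_j$ with
$$[w_j]_{k_j}\le\varepsilon_j,\qquad L_f(Q+w_j)<\eta_j\ \text{ on }K_j.$$
After increasing $j_0$, we have $|w_j|\le Q/2$ on $B$.

Take a smooth $\psi\ge0$ supported in $[1/4,4]$ with $\sum_{j\in\mathbb Z}\psi(4^js)=1$ for $s>0$. Let $h_j(s)=\int_0^s\psi(4^jt)\,\mathrm dt$, and put
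$$R_j=h_j(Q+w_j)-h_j(Q)=w_j\int_0^1\psi\big(4^j(Q+tw_j)\big)\,\mathrm dt,\qquad V=Q+U+\sum_{j\ge j_0}R_j.$$
Each integrand is supported in $K_j$, and a point belongs to at most five shells. So $V$ is smooth away from $0$. Near $0$ we have $\sum_{j\ge j_0}h_j'(Q)=1$, which cancels the term $L_fQ$:
$$L_fV=L_fU+\sum_{j\ge j_0}\psi\big(4^j(Q+w_j)\big)\,L_f(Q+w_j)\le\tfrac16L_fU<0 .$$

On $K_j$ we have $\|x\|\asymp2^{-j}$ and $\|\mathrm D^l(4^j(Q+tw_j))\|\le C_l2^{jl}$ for $l\le k_j$. The chain and product rules give
$$\|\mathrm D^iR_j(x)\|\le C_i\,\varepsilon_j\|x\|^{k_j+1-i},\qquad i\le k_j,$$
with $C_i$ independent of $j$. Since $U$ is flat, $V-Q_k=o_k$ for all finite $k\le m$. Lemma 2 now gives (i). ∎

**Remark 5 (Morse functions of class $C^k$).** Fix $k\ge2$. In the definitions of $o_k$, $[\cdot]_k$ and $Q_k$, replace $k+1$ by $k$. The same proof, omitting the construction of $\varphi$, shows that the modified condition (C$_k$) characterizes the Taylor polynomials of $C^k$ Morse Lyapunov functions.

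## 3. Passivity and linearization

For $m=1$, ensembles can be replaced by periodic motions of the forced system $\dot x=f(x)+u$. The proof adapts the required supply of Willems (1972). For cyclo-dissipativity see Hill and Moylan (1980), and for a related construction of Lipschitz Lyapunov functions see Fathi and Pageault (2015).

**Theorem 6 (Asymptotic cyclo-passivity).** *A field $f\in\mathcal S_0^1(\mathbb R^n)$ has a $1$-certificate if and only if there is a $P\succ0$ with the following property. For every $\varepsilon>0$ there is a $\delta>0$ such that every closed, piecewise $C^1$ solution of $\dot x=f(x)+u$ in $B_\delta$ satisfies*
$$\oint\langle Px,u\rangle\,\mathrm dt\ \ge\ -\varepsilon\oint\|x\|\,\|u\|\,\mathrm dt.\tag{1}$$

**Proof.** A $1$-certificate satisfies $\nabla V=Px+o(\|x\|)$ for some $P\succ0$. Along a closed solution, $0=\oint\langle\nabla V,f+u\rangle\le\oint\langle\nabla V,u\rangle$. This gives (1).

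Conversely, fix $\varepsilon$ and $\delta$ as in (1), and let $Q=\frac12\langle x,Px\rangle$. Define $S(y)$ as the infimum of
$$\int\big(\langle Px,u\rangle+\varepsilon\|x\|\|u\|\big)\,\mathrm dt$$
over piecewise $C^1$ paths from $0$ to $y$ in $B_\delta$. Closing these paths by a fixed return path shows that $S$ is finite. Also $S(0)=0$.

Appending a piece of trajectory with $u=0$ shows that $S$ is nonincreasing along $f$. Appending a segment $[y,z]$, traversed in a time tending to zero, gives
$$S(z)-S(y)\le Q(z)-Q(y)+\varepsilon\int_{[y,z]}\|x\|\,\mathrm ds .$$
Hence $w=S-Q$ is Lipschitz, with $|w|\le\varepsilon\|x\|^2$. Almost everywhere, $\|\nabla w\|\le\varepsilon\|x\|$ and $L_f(Q+w)\le0$.

Given a compact $K\subset B_{\delta/2}\setminus\{0\}$ and $\eta>0$, cut off and mollify $w$ as in Lemma 3. The result $\tilde w$ satisfies $[\tilde w]_1\le C\varepsilon$, with $C$ depending only on the cutoff. Since $f$ is continuous and $\nabla w$ is bounded, a fine enough mollification gives $L_f(Q+\tilde w)<\eta$ on $K$. Thus (C$_1'$) holds and Theorem 4 applies. ∎

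**Remark 7 (Invertible networks).** Suppose a network is a $C^1$ diffeomorphism fixing $0$, and its squared norm decreases on a punctured neighbourhood of $0$. Then (1) holds, whatever the architecture. Conversely, suppose (1) holds and $n\ge2$. Invertible networks based on neural ODEs approximate every $C^1$ diffeomorphism in $C^1$ on compact sets (Ishikawa et al., 2023, Thm. 44). They therefore give strict decrease on any prescribed compact set not containing $0$. This extends the guarantee on shells of Jongeneel (2026b).

Theorem 4(ii) assembles finitely smooth, local, nonstrict functions into one smooth global certificate. This is useful because centre manifolds are in general only finitely smooth.

**Corollary 8 (When the linearization suffices).** *Let $A$ have its spectrum in the closed left half-plane, with semisimple eigenvalues on the imaginary axis. Every $f\in\mathcal S_0^\infty(\mathbb R^n)$ with $\mathrm Df(0)=A$ has a smooth Morse Lyapunov function if and only if $A$ has at most one eigenvalue $\mathrm i\omega$ with $\omega\ge0$, counted with multiplicity.*

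**Proof.** Suppose there are two such eigenvalues. Choose coordinates in which the centre blocks $A_i$, of size one or two, are skew. Keep the stable part linear and set
$$\dot z_1=A_1z_1-\|z_1\|^4z_1,\qquad \dot z_2=A_2z_2+(\|z_1\|^2-\|z_2\|^4)z_2,$$
and $\dot z_i=A_iz_i-\|z_i\|^2z_i$ for $i\ge3$. The origin is GAS, since $\|z_1\|$ decreases to $0$ and $\|z_2\|$ decreases whenever $\|z_2\|^4>\|z_1\|^2$. Start with $\|z_1\|=\|z_2\|=\delta$ and the other coordinates zero. For each $\tau>0$, rescaling shows that $\|z_2(\tau/\delta^2)\|/\delta\to e^\tau$ as $\delta\to0$. This excludes every nonincreasing $V\asymp\|x\|^2$.

For the converse, the hyperbolic case is Jongeneel (2026a, Thm. 3.1). Otherwise write $x=(z,y)$ and $A=\operatorname{diag}(A_c,A_s)$. We use the following standard facts (Fenichel, 1977; Carr, 1981; Chow et al., 1991). For each finite $k$ there is a local $C^k$ centre manifold $y=h(z)$, with reduced field $g$. There is also a local $C^k$ projection $\pi$ along strong stable fibres, satisfying $\pi(z,h(z))=z$ and $\mathrm D\pi\,f=g\circ\pi$. The invariance equations determine the Taylor coefficients of $h$, $g$ and $\pi$, so these do not depend on $k$.

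The variable $\sigma=y-h(z)$ obeys $\dot\sigma=(A_s+O(\|x\|))\sigma$. Thus $V_s(\sigma)$ is nonincreasing near $0$, where $V_s$ is a quadratic Lyapunov function for $A_s$. It suffices to find a function $V_c$, with a nondegenerate minimum and nonincreasing along $g$, whose smoothness tends to infinity with $k$ and whose Taylor coefficients do not depend on $k$. Theorem 4(ii) then applies to $V_c\circ\pi+V_s\circ\sigma$.

If $z$ is scalar, take $V_c=z^2$. If $A_c$ generates a planar rotation, the formal normal form gives a smooth change of $z$, independent of $k$, after which the Taylor series of $g$ commutes with rotations. Let $V_c(z)$ be the average of $r^2$, with respect to the angle, over the next full turn of the orbit of $z$. Asymptotic stability makes $r$ smaller after a full turn, so $V_c$ decreases. In polar coordinates $V_c$ is $C^{k-1}$. Its Taylor polynomial in $r$ is even, starts with $r^2$, and has coefficients independent of $\theta$ and $k$. The remainder has Cartesian derivatives $o(r^{k-1-2i})$ of order $i$. Hence $V_c$ is of class $C^{\lfloor(k-1)/2\rfloor}$, as required. ∎

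## 4. Universality in dimension three and higher

A ***linear program*** $\Lambda$ is a countable family of inequalities in variables $\xi_2,\xi_3,\dots$, each normalized as
$$\sum_{d=2}^{\ell}a_d\xi_d\le b,\qquad a_\ell=\pm1.\tag{2}$$
Let $\Lambda_m$ consist of the inequalities with $\ell\le m$, so that $\Lambda_\infty=\Lambda$. By separation and second countability, every closed convex set of sequences, in the product topology, is the feasible set of some $\Lambda$.

Let $n\ge3$, write $\zeta=x_1+\mathrm ix_2=|\zeta|e^{\mathrm i\theta}$, and let $M_r$ denote the mean over the circle of radius $r$ in the $(x_1,x_2)$-plane. For an $m$-certificate $V$ and finite $2\le d\le m$, define
$$\alpha(V)=\lim_{r\to0}\frac{M_r\langle x,\nabla V\rangle}{2r^2}>0,\qquad \xi_d(V)=\frac1{\alpha(V)}\lim_{r\to0}\frac{M_r\big(2\cos(d\theta)\,\partial_3V\big)}{r^d}.$$
Both limits exist and are linear in the jet, because polynomials of degree less than $d$ are orthogonal to $\cos d\theta$. For the jet
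$$Q^\xi=\|x\|^2+x_3\sum_{d\ge2}\xi_d\operatorname{Re}\zeta^d$$
we get $\xi_d(V)=\xi_d$.

**Theorem 9 (Universality).** *Let $n\ge3$. For every linear program $\Lambda$ there is an $f\in\mathcal S_0^\infty(\mathbb R^n)$, flat at $0$, with the following properties. For each $m\in\mathbb N_{\ge1}\cup\{\infty\}$, it has an $m$-certificate if and only if $\Lambda_m$ is feasible. The sequences $\xi(V)$ of its smooth Morse Lyapunov functions form exactly the feasible set of $\Lambda$.*

**Proof.** *Step 1: the field.* Let $j_0$ be a large constant depending only on $n$ and the cutoffs below. Assign to each $j\ge j_0$ at most one inequality, so that every inequality is used infinitely often and the one assigned to $j$ has $\ell,|a_d|,|b|\le j$. Sums over $j$ run over the indices that are used.

Put $r_j=2^{-j}$ and $\varepsilon_j=2^{-j^3}$. Let $\Gamma_j$ be the circle of radius $r_j$ in the $(x_1,x_2)$-plane, and let $Jx=(-x_2,x_1,0,\dots,0)$. Near $\Gamma_j$, define
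$$v_j=2\sum_{d=2}^\ell a_dr_j^{-d}\cos(d\theta)\,e_3-\frac{b+1/j}{2r_j^2}\,x,\qquad u_j=Jx+\varepsilon_jv_j .$$
Within distance $r_j/4$ of $\Gamma_j$ we have $\|\mathrm D^iv_j\|\le C_i2^{2j^2}$. Let $\beta_j=\beta(\operatorname{dist}(x,\Gamma_j)/\varepsilon_j^2)$, where $\beta$ is smooth, takes values in $[0,1]$, equals $1$ near $0$ and vanishes on $[1,\infty)$. Set
$$f=e^{-1/\|x\|^2}\Big(-x+\sum_j\beta_j\,(u_j+x)\Big).\tag{3}$$
The summands have disjoint supports. The $j$-th contributes at most $C_i2^{C_ij^3}\exp(-4^{j-1})$ to the $C^i$ norm. So $f$ is smooth and flat.

*Step 2: certificates give feasible points.* Let $V$ be an $m$-certificate. On $\Gamma_j$ we have $\partial_\theta V+\varepsilon_j\langle\nabla V,v_j\rangle<0$. Averaging removes the first term, so $M_{r_j}\langle\nabla V,v_j\rangle<0$. Let $j\to\infty$ through the indices of a fixed inequality with $\ell\le m$. We obtain $\sum a_d\xi_d(V)\le b$.

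*Step 3: feasible points give local Lyapunov functions.* Let $m$ be finite, let $\xi_2,\dots,\xi_m$ satisfy $\Lambda_m$, and put $p=Q^\xi_m$. The constants below may depend on $p$. For the inequality assigned to $j$, put
$$t_j=\begin{cases}0,&\ell\le m,\\ a_\ell\big(b-\sum_{d\le m}a_d\xi_d\big),&\ell>m,\end{cases}\qquad p_j=p+t_jx_3\operatorname{Re}\zeta^\ell .$$
Then $|t_j|\le Cj$. Let $G_j(\theta)$ be the restriction of $\langle\nabla p_j,v_j\rangle$ to $\Gamma_j$. By orthogonality of the cosines, its mean satisfies $\overline G_j\le-1/j$. Let $\kappa_j(\theta)$ be the mean-zero periodic primitive of $-\varepsilon_j(G_j-\overline G_j)$.

Take rescaled copies $\chi_j$ of one cutoff, equal to $1$ within $r_j/8$ of $\Gamma_j$ and supported within $r_j/4$ of it. Their supports are disjoint. Define
$$V=p+\sum_j\chi_j\big(t_jx_3\operatorname{Re}\zeta^\ell+\kappa_j(\theta)\big).$$
The derivatives of order $i$ of $\chi_j\kappa_j$ are at most $C_i\varepsilon_j2^{3j^2}$. Also, $t_j\ne0$ only if $m+1\le\ell\le j$. Therefore
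$$\|\mathrm D^i(V-p)\|\le C_i\,j^{i+1}\|x\|^{m+2-i}\quad\text{on }\operatorname{supp}\chi_j,\ \text{ for every }i.$$
Hence $V-p=o_m$, the Hessian of $V$ is bounded near $0$, and $\langle\nabla V,x\rangle>0$ on a punctured neighbourhood of $0$.

On $\Gamma_j$ we have $\partial_\theta p_j=0$ and $\nabla\kappa_j\perp v_j$. So
$$\langle\nabla V,u_j\rangle=\kappa_j'+\varepsilon_jG_j=\varepsilon_j\overline G_j\le-\varepsilon_j/j .$$
The gradient of $\langle\nabla V,u_j\rangle$ is bounded on $\operatorname{supp}\chi_j$, uniformly in $j$. On $\operatorname{supp}\beta_j$ it follows that $\langle\nabla V,u_j\rangle\le-\varepsilon_j/j+C\varepsilon_j^2<0$ for large $j$. There, $f$ is a positive multiple of a convex combination of $u_j$ and $-x$. Elsewhere it is a positive multiple of $-x$. Thus $L_fV<0$ on a punctured neighbourhood of $0$.

*Step 4: conclusion.* For $m=1$ the program $\Lambda_1$ is empty and $p=\|x\|^2$, so the constants in Step 3 do not depend on $\Lambda$. Choose $j_0$ so large that the strict inequalities of that step hold for all $j\ge j_0$. Then $V$ is a global coercive Lyapunov function, and $f\in\mathcal S_0^\infty(\mathbb R^n)$.

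For any $m$, including $m=\infty$, Step 3 and Theorem 4(ii) now show that $Q^\xi$ is the jet of an $m$-certificate whenever $\xi$ satisfies $\Lambda_m$. Together with Step 2, this proves both claims. ∎

For example, the program $\xi_2\ge\xi_d\ge d$, for $d\ge3$, gives a system with certificates of every finite order and no smooth one.

## 5. Limits of characterization

Give smooth vector fields the compact-open $C^\infty$ topology. A field is GAS if and only if, for every $N$, some smooth coercive $W$ satisfies $W(0)<1$, $\{W\le1\}\subset B_{1/N}$, $B_N\subset\{W<2\}$, and $L_fW<0$ on $\{1\le W\le2\}$. Hence $\mathcal S_0^\infty(\mathbb R^n)$ is a $G_\delta$ set, and so a Polish space.

Any criterion built by countable logical operations from open conditions, such as strict inequalities on derivatives or on finite-time trajectories, defines a Borel set. Following Foreman et al. (2011), we read failure of the Borel property as the impossibility of such a criterion. This differs from the undecidability of stability itself (Korda, 2026; Shevchenko et al., 2026), since all our fields are GAS.

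**Theorem 10 (The exact threshold).** *The set of $f\in\mathcal S_0^\infty(\mathbb R^n)$ that have an $m$-certificate is Borel if $m<\infty$ or $n\le2$. If $m=\infty$ and $n\ge3$, it is complete analytic and hence not Borel. The fields establishing completeness can all be chosen to have certificates of every finite order.*

**Proof.** We use three results from Kechris (1995, Thms. 14.11, 18.11, 27.1):

- A set that is analytic and coanalytic is Borel.
- For a Borel subset of a product of Polish spaces, the points whose section is a singleton form a coanalytic set.
- The trees on $\mathbb N$ that have an infinite branch form a complete analytic set.

The pairs $(f,Q)$ satisfying Theorem 4(iii) form a Borel set. Indeed, in (C$_k'$) we may use rational constants and rational shells, and the existence of $w$ is an open condition. Its projection, which is the set in question, is therefore analytic. To prove that it is Borel, it suffices to give a countable list of Borel conditions on $Q$ such that, in each nonempty section, some condition from the list selects exactly one element.

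*Finite $m$.* Restrict $Q$ to polynomials of degree at most $m+1$. The sections are then convex and finite-dimensional. Every nonempty convex $Z\subset\mathbb R^M$ has a relative interior point that is singled out in $Z$ by prescribing rational values for some coordinates: use coordinates that parametrize the affine hull of $Z$. We call this *pinning* a point. There are countably many such prescriptions, which settles this case.

*The case $m=\infty$, $n\le2$.* For $n=1$, the function $x^2$ always works. For $n=2$, Lemma 11 below provides the list.

*The case $m=\infty$, $n\ge3$.* Rename the variables $\xi_d$ as $X_s,Y_s$, where $s$ ranges over finite sequences of positive integers. To a tree $T$ associate the program
$$X_\emptyset\ge1,\qquad X_s\le\frac{Y_s}k+\sum_{i\le k}X_{s^\frown i}\quad(\text{all }s\text{ and }k\ge1),\qquad X_s\le0\quad(\emptyset\ne s\notin T).$$
If a solution has $X_s>0$, letting $k\to\infty$ shows that $X_{s^\frown i}>0$ for some $i$. So a solution yields an infinite branch of $T$. Conversely, given a branch, put $X_s=1$ along it, let $Y_s$ be its next entry after $s$, and set all other variables to zero. This solves the program.

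Each $\Lambda_m$ with $m$ finite is feasible: take $X_\emptyset=1$, $Y_\emptyset$ large, and all other variables zero.

In (3), use one fixed assignment of all the possible inequalities, and omit the terms whose inequality is absent for $T$. Each term depends on at most one bit of $T$, and the terms tend to $0$ in every $C^i$ norm. So $T\mapsto f_T$ is continuous. By Theorem 9 it is the required reduction. ∎

It remains to treat the plane. There, two formally independent Lyapunov functions control enough perturbations to leave only finitely many essential choices.

**Lemma 11 (Normalization in the plane).** *There is a countable list of Borel conditions on formal series with the following property. If the set $S$ of Taylor series of smooth Morse Lyapunov functions of $f\in\mathcal S_0^\infty(\mathbb R^2)$ is nonempty, then some condition in the list holds for exactly one element of $S$.*

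**Proof.** Let $\mathcal C$ be the cone of smooth germs $W$ with $W(0)=0$ and $L_fW\le0$. These germs are nonnegative, since $0$ is GAS. Hats denote Taylor series. By Theorem 4, $S$ consists of the Morse series in $\widehat{\mathcal C}$. Put $L=\widehat{\mathcal C}-\widehat{\mathcal C}$, and let $P_d$ be the space of binary forms of degree $d$. We use that two coprime binary forms of degrees $d_1,d_2$ generate all forms of degree at least $d_1+d_2-1$.

Pin a point $q$ among the quadratic parts of elements of $S$. Let $S'\subset S$ be the series with quadratic part $q$, and choose $V\in\mathcal C$ with $\widehat V\in S'$.

*Case 1: $\det(\nabla V,\nabla W)$ is flat for every $W\in\mathcal C$.* In Morse coordinates for $V$, every $\widehat W$ is then rotation invariant. Hence $S=\{h(\widehat V):h(0)=0,\ h'(0)>0\}$, with $h$ a formal series. Require the coefficient of $x_1^2$ to be $1$, and those of $x_1^{2k}$, $k\ge2$, to vanish. This triangular system determines $h$ uniquely.

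*Case 2: $\Delta=\det(\nabla V,\nabla W_0)$ is not flat for some $W_0\in\mathcal C$.* Write its lowest form as $q^a\lambda$, with $\lambda$ coprime to $q$. Solving degree by degree, factor $\widehat\Delta$ into two series with lowest forms $\lambda$ and $q^a$. Realize the second by a smooth $\Delta_2\asymp\|x\|^{2a}$. Then $\Delta_1=\Delta/\Delta_2$ is smooth and realizes the first, because a flat function divided by $\Delta_2$ is flat.

Cramer's rule gives $|\Delta|\,\|f\|\le C\|x\|\,|L_f(V+W_0)|$. Put $G=x_1^{2a+1}\Delta_1^2$. For every smooth $g$ we have $\|\nabla(Gg)\|\le C|\Delta_1|\|x\|^{2a}$, and therefore
$$|L_f(Gg)|\le o(1)\,|L_f(V+W_0)|.\tag{4}$$
For $W',W''\in\mathcal C$ and smooth $h$ with $h(0)=0$, the product rule gives
$$\big|L_f\big(h(V)(W'-W'')\big)\big|\le o(1)\,|L_f(V+W'+W'')|.\tag{5}$$
Thus $L$ contains all multiples of $\widehat G$, and $\widehat VL\subset L$.

Let $L_d\subset P_d$ consist of the degree-$d$ parts of the elements of $L$ of order at least $d$. The lowest form $\gamma$ of $G$ is coprime to $q$. So $P_{d+2}=qP_d+\gamma P_{d+2-\deg\gamma}$ for large $d$, and multiplication by $q$ maps $P_d/L_d$ onto $P_{d+2}/L_{d+2}$. The dimensions stabilize. Hence there is an $N\ge2$ such that, for all $d\ge N-1$, this map is bijective and
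$$L_{d+2}=qL_d+\gamma P_{d+2-\deg\gamma}.\tag{6}$$

Choose finitely many $W_i=W_i'-W_i''$, with $W_i',W_i''\in\mathcal C$, whose lowest forms give bases of $L_{N-1}$ and $L_N$. Let $L'$ consist of the series
$$\sum_ih_i(\widehat V)\widehat W_i+\widehat Gg,\qquad h_i(0)=0,\quad\operatorname{ord}(\widehat Gg)>N.$$
These have order greater than $N$. By (6), their lowest forms exhaust $L_d$ for each $d>N$. Put $V_*=V+W_0+\sum_i(W_i'+W_i'')$. By (4), (5) and Borel's lemma, $t\widehat V_*+L'\subset S$ for every $t>0$.

A relative interior point of a convex set is a proper convex combination of any given point of the set and some other point. Applied to $q$, this shows that $S'$ meets $t\widehat V_*+\widehat{\mathcal C}$ for some $t>0$. Now pin a point among the degree-$N$ truncations of $S'$. The same observation shows that this point is the truncation of some $Q\in S'\cap(t'\widehat V_*+\widehat{\mathcal C})$ with $t'>0$. Consequently $Q+L'\subset S$.

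For $d\in\{N+1,N+2\}$, choose a complement $E_d$ of $L_d$ spanned by monomials. Then $q^kE_d$ is a complement of $L_{d+2k}$. Impose the following condition on a series: it takes the rational values prescribed by the two pinnings, and its part of degree $d+2k$ lies in $q^kE_d$ for these two $d$ and all $k\ge0$, where $q$ is its own quadratic part. There are countably many conditions of this kind, and each is Borel.

Eliminating terms degree by degree produces an element of $Q+L'$ that satisfies the condition. If two distinct elements of $S$ satisfied it, their difference would lie in $L$ and have some order $d>N$. Its lowest form would then lie in both $L_d$ and a complement of $L_d$, which is impossible. ∎

**Remark 12 (Certificates that cannot be computed).** Kleene constructed a computable tree that has infinite branches but no hyperarithmetic one (Rogers, 1967, Ch. 16). With computable cutoffs and a computable assignment, (3) turns it into a computable smooth GAS field on $\mathbb R^3$ that has smooth Morse Lyapunov functions. The Taylor coefficients of any of them compute a branch, by repeatedly searching for a child with $X_s>0$. A computable smooth function has an arithmetical sequence of Taylor coefficients. So none of these Lyapunov functions is computable.

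## 6. Conclusion

A stable system has a certificate $\|\varphi\|^2$ of prescribed smoothness exactly when some jet satisfies the ensemble inequalities (C$_k$). For $C^1$ diffeomorphisms, this amounts to asymptotic cyclo-passivity. For smooth Morse Lyapunov functions in dimension at least three, no Borel test can replace the search for a power series. Our criteria are not decision procedures, and the fields in Theorem 9 are flat. The complexity of the problem for analytic or polynomial fields remains open here.
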